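# Sharp approximation thresholds for risk-averse low-diameter clusters with cograph structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk-averse $k$-club problem asks for a cluster of diameter at most $k$ whose stochastic vertex losses, optimally diversified, have minimum risk. Its known intractability is inherited from the deterministic maximum $k$-club problem. We determine the hardness caused by risk alone on graphs whose maximal $k$-clubs are the maximal cliques of a cograph of fixed depth $d$, where the deterministic problem is easy. Losses are nonnegative and given by an explicit list of scenarios. For the higher moment coherent risk measure with fixed rational parameters $\alpha\in(0,1)$ and $p\ge1$, and unless $\mathcal P=\mathcal{NP}$, the infimum of the polynomial-time approximation ratios is
$$\max\{\mathrm{HMCR}_{\alpha,p}(Z_d),\ \|Z_d\|_p\},$$
where $Z_d$ is the size of generation $d$ of a critical Poisson branching process. A corresponding lower bound holds for every law-invariant coherent risk measure. It implies that, when the depth is unrestricted, no polynomial-time algorithm has a better constant guarantee than choosing a vertex of least expected loss.

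**Keywords:** $k$-club; coherent risk measures; cographs; hardness of approximation; branching processes; convex order

## 1 Introduction

Cohesive groups in a network are often modeled as *$k$-clubs*, the vertex sets that induce subgraphs of diameter at most $k$. When the vertices carry uncertain losses, a group can be judged by how well it allows those losses to be diversified. Rysz, Pajouh, Krokhmal and Pasiliao [18], extending [17], formalized this as the *risk-averse $k$-club* (RA-$k$) problem. They solved it computationally for the higher moment coherent risk (HMCR) measures of [12].

Two complexity results in [18] frame our question. The first derives $\mathcal{NP}$-hardness of a risk-averse subgraph problem from that of its deterministic counterpart, by a reduction that measures risk as mean plus variance. The second shows that the risk-neutral problem is solved by a single vertex of least expected loss. Neither says what happens for a coherent, risk-averse objective when the deterministic problem is easy.

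We answer this question for cluster families with the structure of a cograph. The answer is expressed through the branching process $Z_0,Z_1,\dots$ that starts with one individual and has Poisson offspring of mean one. At depth $d$, it is $\mathcal{NP}$-hard to distinguish instances with a perfectly hedged cluster from instances in which every cluster is at least as risky as a prescribed truncation of $Z_d$. This one construction gives a lower bound for every law-invariant coherent risk measure. For HMCR measures and nonnegative losses, a deterministic algorithm comes arbitrarily close to the bound. For example, the threshold for conditional value-at-risk (CVaR) at level $0.9$ over the cliques of a complete multipartite graph is $30/e-8\approx3.04$.

Poisson constants are known in related problems. Makarychev and Sviridenko [13] minimized convex power costs using a configuration relaxation and a decoupling inequality, which is the case $d=1$ of our Theorem 2. Barman, Fawzi and Fermé [2] and Paccagnan and Gairing [15] obtained tight Poisson-type hardness for concave coverage and congestion costs, building on Feige [7].

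The closest work concerns shortest paths with vector costs measured in an $\ell_p$ norm, for integer $p$. Makarychev, Ovsiankin and Tani [14] gave a sum-of-squares algorithm for series-parallel graphs whose ratio is governed by higher-order Bell numbers. These numbers are the integer moments of $Z_d$. Carlson, Makarychev and Mosenzon [5] proved nearly matching hardness for that problem. Our reduction uses Feige's set system and, like [5], composes instances level by level.

These results do not settle the risk-averse problem. Lower bounds on moments do not give the required bounds on tail functionals such as CVaR, and HMCR objectives are not polynomials. Moreover, a solution here may weight its vertices freely. Our contribution is a pair of matching comparisons between entire distributions, valid at every fixed depth and for arbitrary weights, and the exact thresholds that follow from them.

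Section 2 sets up the problem. Section 3 proves the lower bound and develops a relaxation and a rounding procedure. Section 4 combines them for HMCR measures.

## 2 Risk-averse $k$-club problem with cograph structure

Let $G=(V,E)$ be a graph. Each vertex $v$ has a nonnegative rational loss $X_v$ on a finite, explicitly listed scenario set $\Omega$ with positive rational probabilities $\pi_\omega$. An *allocation* on $S\subseteq V$ is a vector $u\ge0$ supported on $S$ with $\sum_v u_v=1$. Its loss is $L_u=\sum_vu_vX_v$. Following [18], the risk of $S$ is
$$\mathscr R(S)=\min\{\rho(L_u): u\text{ is an allocation on }S\},\tag{1}$$
and the RA-$k$ problem is to minimize $\mathscr R(S)$ over nonempty $k$-clubs. We denote the optimal value by OPT. A $\gamma$-approximation algorithm returns a $k$-club of risk at most $\gamma\,\mathrm{OPT}$. Enlarging $S$ never increases $\mathscr R(S)$.

Throughout, $\rho$ is a coherent risk measure: it is monotone, subadditive and positively homogeneous, and $\rho(X+c)=\rho(X)+c$. It is defined on the bounded random variables of a standard atomless probability space, and it is *law invariant*, so $\rho(X)$ depends only on the distribution of $X$.

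Write $X\le_{\rm cx}X'$ if $\mathsf E\varphi(X)\le\mathsf E\varphi(X')$ for all convex Lipschitz $\varphi$. Write $X\le_{\rm icx}X'$ if $\mathsf E(X-t)^+\le\mathsf E(X'-t)^+$ for all real $t$. Both orders are preserved by mixtures, independent sums, and multiplication by an independent nonnegative variable [19]. Every law-invariant coherent risk measure satisfies
$$X\le_{\rm icx}X'\quad\Longrightarrow\quad\rho(X)\le\rho(X');\tag{2}$$
see [8, Section 4.5] and [11]. In particular, $\rho(X)\ge\mathsf EX$. We will also use two standard comparisons.

**Proposition 1** *Let $B,B_1,B_2,\dots$ be i.i.d., nonnegative and integrable, and let $\Pi$ be an independent Poisson variable of mean one. Then*

(i) $\sum_{i=1}^n a_iB_i\le_{\rm cx}\big(\sum_{i=1}^n a_i\big)B$ *for all constants $a_i\ge0$;*

(ii) $B\le_{\rm cx}\sum_{i=1}^{\Pi}B_i$.

**Proof:** Part (i) is Jensen's inequality with weights proportional to $a_i$. For (ii), convexity of $\varphi$ and nonnegativity of the $B_i$ make the increments of $n\mapsto\mathsf E\varphi(B_1+\dots+B_n)$ nondecreasing. Apply Jensen's inequality to this convex sequence, using $\mathsf E\Pi=1$. $\square$

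The *join* of disjoint graphs is formed by adding all edges between them. A *cograph of depth $0$* is a single vertex. A *cograph of depth $d$* is the join of one or more graphs, each a disjoint union of one or more cographs of depth $d-1$. Depth one gives the complete multipartite graphs, and every cograph [6] has some depth.

Let $\mathcal G_{k,d}$ be the class of graphs whose maximal $k$-clubs are exactly the maximal cliques of a cograph $H$ of depth $d$. Thus $\mathcal G_{1,d}$ consists of the cographs of depth $d$. Membership in $\mathcal G_{k,d}$ is treated as a promise. Two vertices lie in a common $k$-club precisely when their distance is at most $k$, so $H$ can be computed from $G$.

Our algorithm works with a more general structure. A *matroid tree of depth $d$* is a rooted tree with all leaves at depth $d$, together with a loopless matroid $\mathcal M_z$ on the children of each inner node $z$. The matroids are given by independence oracles. A *subtree* always contains the root and the parent of each of its other nodes. It is *admissible* if, for every $z$, the children of $z$ that it contains are independent in $\mathcal M_z$. A set of leaves is admissible if it lies in an admissible subtree.

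The cliques of a cograph of depth $d$ are the admissible sets of such a tree. The children of the root are the constituent cographs of depth $d-1$. Those in the same disjoint union form a *block*, and at most one child may be chosen from each block. Conversely, every tree with these partition matroids describes a cograph of depth $d$.

The tree can be found by alternately splitting $H$ into the components of its complement and into its own components. A bottom-up greedy computation then solves the maximum weight $k$-club problem on $\mathcal G_{k,d}$, for nonnegative weights, in polynomial time.

The next construction is of the kind used in [3]. It transfers lower bounds from cliques to $k$-clubs.

**Proposition 2** *Fix $k,d\ge1$. Let $H$ be a cograph of depth $d$ that is the join of at least two nonempty graphs. One can construct in polynomial time a graph $G\in\mathcal G_{k,d}$ on a vertex set $V(H)\cup D$ whose maximal $k$-clubs are the sets $K\cup D$, where $K$ is a maximal clique of $H$.*

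**Proof:** For $k=1$, take $G=H$. Otherwise let $h=\lfloor(k-1)/2\rfloor$. Start with disjoint paths of length $h$, one from each $v\in V(H)$ to a vertex $v'$, where $v'=v$ if $h=0$.

If $k$ is odd, add the edge $v'w'$ for each $vw\in E(H)$. If $k$ is even, add for each $vw\in E(H)$ a new vertex adjacent to $v'$ and $w'$, and make these new vertices a clique. Let $D=V(G)\setminus V(H)$.

Nonadjacent vertices of $H$ are at distance at least $k+1$ in $G$. Adjacent ones are joined by a path of length $k$ with interior in $D$. Since $H$ has diameter at most two and no isolated vertices, any $v',w'$ are joined through $D$ by a path of length at most two for odd $k$, and at most three for even $k$. Hence every vertex of $D$ reaches every other vertex within $k$ steps through $D$.

The maximal $k$-clubs are therefore as claimed. They are the maximal cliques of the join of $H$ with a complete graph on $D$, which has depth $d$. $\square$

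Finally, let $Z_0=1$, and let $Z_d$ be the sum of $\Pi$ independent copies of $Z_{d-1}$. For $d\ge1$, the variable $Z_d$ is integer-valued and unbounded, has mean one, and has finite moments of all orders. Define
$$\gamma_d(\rho)=\sup_{M,Y}\frac{\rho\big(\min\{Z_d,M\}\,Y\big)}{\rho(Y)}.\tag{3}$$
Here $M$ ranges over the positive integers. The variable $Y\ge0$ is nonzero, is independent of $Z_d$, and takes finitely many rational values with rational probabilities.

## 3 Approximation of risk-averse $k$-club problems

We first show that no ratio below $\gamma_d(\rho)$ is achievable. We then give a relaxation and a rounding procedure whose loss is governed by the same variable $Z_d$.

### 3.1 Computational complexity

We use the following consequence of the PCP and parallel repetition theorems [7, 16]. A *Label Cover* instance consists of a biregular bipartite graph with sides $A,B$ and a map $f_{ab}:\Sigma\to\Sigma'$ for each edge $ab$. A labeling of $A$ by $\Sigma$ and of $B$ by $\Sigma'$ satisfies $ab$ if $f_{ab}$ maps the label of $a$ to that of $b$. For every $\delta>0$, there are fixed alphabets for which it is $\mathcal{NP}$-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\delta$ of the edges.

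**Theorem 1** *Fix integers $d,M\ge1$. For cographs of depth $d$ with equally likely scenarios and nonnegative losses of mean one, it is $\mathcal{NP}$-hard to distinguish the following cases:*

(a) *some allocation $u$ on a clique has $L_u\equiv1$;*

(b) *every allocation $u$ on a clique satisfies $\min\{Z_d,M\}\le_{\rm icx}L_u$.*

**Proof:** Put $\beta=\mathsf E(Z_d-M)^+/(2M)>0$. Let $Z_{d,r}$ be the size of generation $d$ of a branching process with $\mathrm{Binomial}(r,1/r)$ offspring. Its generating function tends to that of $Z_d$ as $r\to\infty$. We may therefore fix $r\ge2$ so that the two laws have total variation distance at most $\beta$. Take a Label Cover instance with $\delta=\beta/(dr^{2d})$, and put $m=r|A|$.

*Construction.* Form a tree of depth $d$ in which the children of each inner node are indexed by the triples $(i,a,\sigma)\in[r]\times A\times\Sigma$. Triples with the same $(i,a)$ form a block. This defines the cograph, whose vertices are the sequences of $d$ triples.

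A *test* $(b,a_1,\dots,a_r)$ consists of a uniformly random $b\in B$ and $r$ independent uniformly random neighbors of $b$. A *coloring* is a uniformly random map $\chi:\Sigma'\to[r]$. A test and a coloring *hit* the triple $(i,a,\sigma)$ if
$$a=a_i\quad\text{and}\quad\chi(f_{ab}(\sigma))=i.$$
By biregularity, each triple is hit with probability $1/m$.

A scenario consists of tests $\theta_1,\dots,\theta_d$ and colorings $\chi_1,\dots,\chi_d$, all independent. There are polynomially many scenarios, and they are equally likely. Set $X_v=m^d$ if $(\theta_j,\chi_j)$ hits the $j$th triple of $v$ for every $j$, and set $X_v=0$ otherwise. Then $\mathsf EX_v=1$.

*Completeness.* Suppose that a labeling $\lambda$ satisfies every edge. The $m^d$ vertices using only triples of the form $(i,a,\lambda(a))$ are a clique. Each test and coloring hit exactly one such triple, namely the one with $i=\chi(\lambda(b))$ and $a=a_i$. Thus exactly one vertex of the clique has a nonzero loss in each scenario, and the uniform allocation has loss identically one.

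*Soundness.* Suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Let $u$ be an allocation on a clique $S$, which we may take to be maximal. In the subtree spanned by $S$, each inner node $z$ has exactly one child in each block. Write this child as $(i,a,\lambda_{z,i}(a))$. This defines labelings $\lambda_{z,i}:A\to\Sigma$.

Given $\theta=(\theta_1,\dots,\theta_d)$, descend through this subtree, keeping at level $j$ only the children in the blocks $(i,a_i)$ specified by $\theta_j$. The result is a complete $r$-ary tree $T_\theta$, whose nodes at level $j$ are indexed by $[r]^j$.

Consider a node $c$ at level $j$ of $T_\theta$ with last triple $(i,a,\sigma)$. Call $i$ its *position* and $f_{ab}(\sigma)$ its *projection*, where $b$ comes from $\theta_j$. Let $\xi_c$ indicate that $\chi_j$ maps the projection to the position. Then
$$L_u=\sum_{v\text{ leaf of }T_\theta}m^du_v\prod_{c}\xi_c,\tag{4}$$
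where the product runs over the non-root nodes on the path to $v$.

Call $\theta$ *good* if nodes of $T_\theta$ at the same level with different positions always have different projections. We claim that
$$\mathsf P\{\theta\text{ is not good}\}\le dr^{2d}\delta=\beta.\tag{5}$$
Fix two indices in $[r]^j$ with last entries $i\ne i'$. Condition on $\theta_1,\dots,\theta_{j-1}$, which determine the parents $z,z'$ of the two nodes. Their projections agree when
$$f_{a_ib}(\lambda_{z,i}(a_i))=f_{a_{i'}b}(\lambda_{z',i'}(a_{i'})).$$
Label $A$ by $\lambda_{z,i}$, and label each $b\in B$ by $f_{a'b}(\lambda_{z',i'}(a'))$ for a random neighbor $a'$ of $b$. The probability of agreement equals the expected fraction of edges satisfied by this labeling, so it is at most $\delta$. A union bound proves (5).

Now fix a good $\theta$. Each $\xi_c$ is Bernoulli with mean $1/r$, and different levels are independent. Within a level, the variables with the same projection are identical, and these groups are mutually independent. Given the other levels, (4) is a linear form with nonnegative coefficients in the variables of one level. By Proposition 1(i), replacing them with independent copies decreases (4) in convex order. Doing this at every level gives $L'\le_{\rm cx}L_u$, where $L'$ is (4) with all the $\xi_c$ independent.

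The automorphisms of $T_\theta$ preserve the joint law of these independent variables and act transitively on the leaves. Averaging over the automorphisms and applying Jensen's inequality gives, conditionally on $\theta$,
$$w(\theta)Z_{d,r}\le_{\rm cx}L'\le_{\rm cx}L_u,\qquad w(\theta)=\frac{m^d}{r^d}\sum_{v\text{ leaf of }T_\theta}u_v.\tag{6}$$

The formula for $w(\theta)$ makes sense for every $\theta$. Each $v\in S$ belongs to $T_\theta$ with probability $|A|^{-d}$, so $\mathsf Ew(\theta)=1$. For $t\ge0$, the function $w\mapsto\mathsf E\min\{wZ_{d,r},t\}$ is concave and nonnegative on $[0,\infty)$. Combining (5), (6) and Jensen's inequality, we obtain
$$\mathsf E\min\{L_u,t\}\le\mathsf E\min\{Z_{d,r},t\}+\beta t\le\mathsf E\min\{Z_d,t\}+2\beta t.$$
Both $L_u$ and $Z_d$ have mean one. Hence, for $0\le t\le M$,
$$\mathsf E(L_u-t)^+\ge\mathsf E(Z_d-t)^+-\mathsf E(Z_d-M)^+=\mathsf E(\min\{Z_d,M\}-t)^+.$$
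The inequality between the two outer terms is immediate for $t>M$, and for $t<0$ it follows by comparing means. This proves (b). $\square$

The instances in Theorem 1 do not depend on the risk measure, so they yield a bound for each one.

**Corollary 1** *Fix $k,d\ge1$ and a law-invariant coherent risk measure $\rho$. Unless $\mathcal P=\mathcal{NP}$, the RA-$k$ problem on $\mathcal G_{k,d}$ has no polynomial-time $\gamma$-approximation for any constant $\gamma<\gamma_d(\rho)$, even with equally likely scenarios.*

**Proof:** Choose $M,Y$ in (3) with $\rho(\min\{Z_d,M\}Y)>\gamma\rho(Y)$. Multiply all losses in Theorem 1 by one independent copy of $Y$. Its probabilities are fixed rationals, so the scenarios can be kept equally likely. Apply Proposition 2, and give each vertex of $D$ a constant loss equal to the largest loss in the instance. By monotonicity, any $k$-club can then be converted into a maximal clique of the cograph with no greater risk.

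Apply this conversion to the output of a $\gamma$-approximation algorithm, obtaining $S$. If the Label Cover instance is satisfiable, then $\mathscr R(S)\le\gamma\rho(Y)$. By (2), the comparison in (b) must fail for some allocation on $S$.

The soundness proof used only that none of the labelings $\lambda_{z,i}$ obtained from $S$ extends to a labeling satisfying more than a fraction $\delta$ of the edges. So one of them does extend in this way. There are polynomially many of them, and the best extension of each is found by treating the vertices of $B$ separately. This distinguishes the two Label Cover cases in polynomial time. $\square$

We next compare this bound with the risk-neutral solution. Let $I_q$ be the indicator of an event of probability $q$, and put
$$\gamma_\infty(\rho)=\sup_{0<q\le1}\rho(I_q)/q\in[1,\infty].$$

**Corollary 2** *Let $\rho$ be a law-invariant coherent risk measure. If $\gamma_\infty(\rho)$ is finite, a vertex of least expected loss is a $\gamma_\infty(\rho)$-approximation for the RA-$k$ problem on every graph. For every constant $\gamma<\gamma_\infty(\rho)$, there is a depth $d$ such that, for each fixed $k$, no polynomial-time $\gamma$-approximation exists on $\mathcal G_{k,d}$ unless $\mathcal P=\mathcal{NP}$.*

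**Proof:** Writing $X_v$ as a nonnegative combination of scenario indicators gives $\rho(X_v)\le\gamma_\infty(\rho)\mathsf EX_v$. Since $\mathrm{OPT}\ge\min_v\mathsf EX_v$, the first assertion follows.

Let $q_d=\mathsf P\{Z_d>0\}$. Then $q_0=1$ and $q_{d+1}=1-e^{-q_d}\le2q_d/(2+q_d)$, so $q_d\le2/(d+2)$. Take $Y=1$ in (3), and replace $\min\{Z_d,M\}$ by its conditional expectation given whether $Z_d>0$. By (2), this does not increase the risk. Letting $M\to\infty$ gives
$$\gamma_d(\rho)\ge\rho(I_{q_d})/q_d.\tag{7}$$
The variables $I_q/q$ increase in convex order as $q$ decreases. Thus the right side of (7) tends to $\gamma_\infty(\rho)$, and Corollary 1 applies. $\square$

### 3.2 A mathematical programming relaxation

For a vector $g$ indexed by the leaves of a tree, let $g(R)$ be its sum over those leaves that lie in the subtree $R$. Given probabilities $y_c$ for the non-root nodes, retain the edge above each $c$ independently with probability $y_c$. Let $R(y)$ be the component of the root. This is the tree rounding of Garg, Konjevod and Ravi [9].

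The following inequality bounds the effect of discarding all dependence in a random subtree while keeping its marginals.

**Theorem 2** *Let $R$ be any random subtree of a finite rooted tree with all leaves at depth $d$. Put $x_z=\mathsf P\{z\in R\}$, and put $y_c=x_c/x_z$ for each child $c$ of $z$, with $0/0=0$. Then, for every $g\ge0$,*
$$g(R(y))\le_{\rm cx}Z_d\,g(R),$$
*where $Z_d$ is independent of $R$.*

**Proof:** We use induction on $d$. For $d=0$, the two sides are equal.

Let $d\ge1$. For each child $c$ of the root, let $g_c$ be the restriction of $g$ to the leaves in the branch rooted at $c$. Apply the induction hypothesis conditionally on the presence of $c$. Mixing with the event that $c$ is absent gives
$$g_c(R(y))\le_{\rm cx}Z_{d-1}\,g_c(R).$$
The variables on the left are independent for different $c$. By Proposition 1(ii),
$$g(R(y))\le_{\rm cx}\sum_c\sum_{i=1}^{\Pi_c}\xi_{c,i}\,g_c(R_{c,i}),\tag{8}$$
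where $\Pi_c$, $\xi_{c,i}$ and $R_{c,i}$ are mutually independent copies of $\Pi$, $Z_{d-1}$ and $R$, respectively.

Let $R$ take the values $Q_1,\dots,Q_s$ with probabilities $\mu_1,\dots,\mu_s$. By Poisson splitting, the right side of (8) has the law of
$$\sum_j\sum_cg_c(Q_j)\,\zeta_{c,j}.$$
Here the $\zeta_{c,j}$ are independent, and each is the sum of a $\mathrm{Poisson}(\mu_j)$ number of independent copies of $Z_{d-1}$. For fixed $j$ they are identically distributed. Proposition 1(i) therefore bounds the sum in convex order by $\sum_jg(Q_j)\zeta_j$, where the $\zeta_j$ are independent and $\zeta_j$ has the law of $\zeta_{c,j}$.

Reversing the splitting, this last variable has the law of $\sum_{i=1}^{\Pi}\xi_i\,g(R_i)$, with independent copies $\xi_i$ of $Z_{d-1}$ and $R_i$ of $R$. Condition on $\Pi$ and the $\xi_i$, and apply Proposition 1(i) again, now to the variables $g(R_i)$:
$$\sum_{i=1}^{\Pi}\xi_i\,g(R_i)\le_{\rm cx}\Big(\sum_{i=1}^{\Pi}\xi_i\Big)g(R).$$
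The factor in parentheses has the law of $Z_d$. $\square$

We apply Theorem 2 on a matroid tree of fixed depth $d$ to costs of the form
$$C(R)=b_0+b(R)+\sum_hc_h\big(g_h(R)-t_h\big)^+.\tag{9}$$
The constant $b_0$ and the leaf vector $b$ are rational and may have either sign. The $c_h$ are nonnegative rationals, the $g_h$ are nonnegative integer vectors, and the $t_h$ are positive integers given in unary. Define the inflated cost
$$C^Z(R)=b_0+b(R)+\sum_hc_h\psi_h(R),\qquad\psi_h(R)=\mathsf E\big(Z_d\,g_h(R)-t_h\big)^+.$$

Let $P(\mathcal M_z)$ be the independence polytope of $\mathcal M_z$. Extending the configuration approach of [13], consider the linear program
$$\begin{aligned}
\min\quad&b_0+\sum_{v\text{ leaf}}b_vx_v+\sum_hc_hs_h\\
\text{s.t.}\quad&x_{\rm root}=1,\\
&(x_c)_{c\text{ child of }z}\in x_zP(\mathcal M_z)&&\text{for all inner nodes }z,\\
&(x,s_h)\in\operatorname{conv}\{(\mathbf 1_R,\psi_h(R)):R\text{ a subtree}\}&&\text{for all }h.
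\end{aligned}\tag{10}$$
The subtrees in the last constraint need not be admissible. Every admissible subtree $R$ gives a feasible point of value $C^Z(R)$.

**Proposition 3** *Given a rational $\varepsilon>0$, one can compute in polynomial time a rational vector $y$, whose restriction to the children of each $z$ lies in $P(\mathcal M_z)$, such that*
$$\mathsf E\,C(R(y))\le\min\{C^Z(R):R\text{ admissible}\}+\varepsilon.$$

**Proof:** Since $Z_d$ is integer-valued and has mean one,
$$\psi_h(R)=g_h(R)-\mathsf E\min\{Z_d\,g_h(R),t_h\},$$
and the last term depends only on $\min\{g_h(R),t_h\}\in\{0,\dots,t_h\}$. Its values are determined by the probabilities $\mathsf P\{Z_d=j\}$ for $j\le t_h$. These can be computed to polynomially many bits from the $d$-fold iterate of the generating function $e^{s-1}$. Replace the values by rationals so that the total error, weighted by the $c_h$, is at most $\varepsilon/2$.

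A linear function can now be optimized over each convex hull in (10) by dynamic programming. For each node and each value of the truncated load below it, store the best linear contribution, merging the children one at a time. Linear optimization over the matroid polytopes is also polynomial. By the equivalence of optimization and separation for rational polytopes [10], the rational version of (10) can be solved in polynomial time.

Let $x$ be its solution, and define $y$ as in Theorem 2. For each $h$, the last constraint supplies a random subtree $R_h$ with marginals $x$. Theorem 2 gives
$$\mathsf E\big(g_h(R(y))-t_h\big)^+\le\mathsf E\psi_h(R_h).$$
The linear terms are preserved because $R(y)$ also has marginals $x$. Summing over $h$ and accounting twice for the error $\varepsilon/2$ proves the claim. $\square$

### 3.3 A combinatorial rounding algorithm

The random subtree $R(y)$ need not be admissible. We obtain an admissible one by applying pipage rounding [1, 4] at one node after another.

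**Theorem 3** *Fix $d\ge1$. Given a matroid tree of depth $d$, a cost (9) and a rational $\varepsilon>0$, a deterministic polynomial-time algorithm finds an admissible subtree $R$ with*
$$C(R)\le\min\{C^Z(R'):R'\text{ admissible}\}+\varepsilon.$$

**Proof:** Start with the vector $y$ of Proposition 3, and let $F(y)=\mathsf E\,C(R(y))$. The distribution of $\min\{g_h(R(y)),t_h\}$ can be computed by bottom-up convolution, so $F$ can be evaluated exactly in polynomial time.

Fix an inner node $z$. For every state of the other edges, $C$ is a supermodular function of the set of retained edges from $z$ to its children. Indeed, each nonlinear term is a convex function of a nonnegative additive load. Hence $F$ is linear in each coordinate $y_c$ and has nonnegative mixed second derivatives in the coordinates of two children $c,c'$ of $z$. It is therefore concave along the directions $e_c$ and $e_c-e_{c'}$.

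Every edge of a matroid independence polytope has one of these directions. If the current point of $P(\mathcal M_z)$ is not a vertex, it can thus move both ways along one of them. Find such a direction by trying all of them, and move to the endpoint of the feasible segment with the smaller value of $F$.

This does not increase $F$, and it reduces the dimension of the smallest face containing the point. It also preserves a common denominator of the coordinates, since the rank inequalities have $0$–$1$ coefficients and integer right-hand sides. A vertex is therefore reached in polynomial time.

After all inner nodes have been processed, $y$ is integral. Then $R(y)$ is an admissible subtree of cost $F(y)$. $\square$

## 4 Case study: Thresholds for higher moment coherent risk measures

We now evaluate the constant (3) for the risk measures used in [18], and show that it can be approached in polynomial time.

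### 4.1 Higher moment coherent risk measures

For $\alpha\in(0,1)$ and $p\ge1$, put $\kappa=(1-\alpha)^{-1}$. In this section,
$$\rho(X)=\mathrm{HMCR}_{\alpha,p}(X)=\min_{\eta\in\mathbb R}\big\{\eta+\kappa\|(X-\eta)^+\|_p\big\}.\tag{11}$$
This measure is coherent and law invariant on $L^p$ [12], and $p=1$ gives CVaR. It satisfies $\rho(X)\le\kappa\|X\|_p$, so it is continuous on $L^p$. If $X\ge0$, every minimizer in (11) satisfies
$$-\rho(X)/(\kappa-1)\le\eta\le\rho(X).\tag{12}$$

**Proposition 4** *Let $\Gamma_d=\max\{\rho(Z_d),\|Z_d\|_p\}$. Then $\rho(Z_dY)\le\Gamma_d\,\rho(Y)$ for every bounded $Y\ge0$ independent of $Z_d$, and $\gamma_d(\rho)=\Gamma_d$.*

**Proof:** Let $\eta$ attain the minimum for $Y$, and put $z=\|Z_d\|_p$. If $\eta\ge0$, then $Z_dY\le\eta Z_d+Z_d(Y-\eta)^+$. Therefore
$$\rho(Z_dY)\le\eta\rho(Z_d)+\kappa z\|(Y-\eta)^+\|_p\le\Gamma_d\,\rho(Y).$$
If $\eta<0$, use $z\eta$ in (11) and apply Minkowski's inequality conditionally on $Y$:
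$$\rho(Z_dY)\le z\eta+\kappa\|Z_dY-z\eta\|_p\le z\eta+\kappa z\|Y-\eta\|_p=z\rho(Y).$$
This proves the inequality and shows that $\gamma_d(\rho)\le\Gamma_d$.

Taking $Y=1$ and $M\to\infty$ in (3) gives $\gamma_d(\rho)\ge\rho(Z_d)$. This settles $p=1$, since $\rho(Z_d)\ge1=\|Z_d\|_1$.

For $p>1$, let $W\ge0$ be bounded and independent of $I_q$. As $q\to0$,
$$\mathsf E\big[(q^{-1/p}WI_q-\eta)^+\big]^p=(1-q)\big[(-\eta)^+\big]^p+\mathsf E\big[(W-q^{1/p}\eta)^+\big]^p$$
tends to $[(-\eta)^+]^p+\|W\|_p^p$, uniformly for bounded $\eta$. The minimizers stay bounded by (12). Hence $q^{-1/p}\rho(WI_q)\to c\|W\|_p$, where
$$c=\min_{t\ge0}\{\kappa(1+t^p)^{1/p}-t\}\ge\kappa-1>0.$$
It follows that $\rho(WI_q)/\rho(I_q)\to\|W\|_p$. Taking $W=\min\{Z_d,M\}$ and then $M\to\infty$ gives $\gamma_d(\rho)\ge\|Z_d\|_p$. $\square$

### 4.2 The approximation algorithm and the resulting thresholds

**Theorem 4** *Fix $d\ge1$, rational $\alpha\in(0,1)$ and $p\ge1$, and a constant $\gamma>\Gamma_d$. For nonnegative losses on explicitly listed scenarios, there is a deterministic polynomial-time $\gamma$-approximation for minimizing (1), with $\rho=\mathrm{HMCR}_{\alpha,p}$, over the nonempty admissible sets of a matroid tree of depth $d$.*

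**Proof:** If some loss is identically zero, return that leaf. Otherwise,
$$0<\min_v\mathsf EX_v\le\mathrm{OPT}\le\max_{v,\omega}X_v(\omega).$$
Fix a rational $\gamma'$ with $\Gamma_d<\gamma'<\gamma$. We describe a procedure that, given $\tau$, either fails or returns a solution of risk less than $\gamma'\tau$. It will succeed whenever $\mathrm{OPT}\le\tau$. Running it on a sufficiently fine geometric grid of polynomially many values, and keeping the smallest successful $\tau$, proves the theorem.

By scaling, assume $\tau=1$. Choose a constant $\varepsilon$, the reciprocal of an integer, so small that
$$(1+\varepsilon)^2\Gamma_d+(2+\kappa)\varepsilon-\gamma'(1-\varepsilon)\le-4\varepsilon.\tag{13}$$

*Discretizing the allocation.* Let $n$ be the number of leaves, and put $J=n/\varepsilon$. Replace each leaf $v$ by copies $(v,j)$, $j\in[J]$, that are parallel in the matroid of its parent. The copy $(v,j)$ has weight $j/J$ and loss $(j/J)X_v$. The new tree has depth $d$ and $n'=nJ$ leaves.

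Write $w(R)$ and $L_R$ for the total weight and total loss of a subtree. If $R$ is admissible and $w(R)>0$, normalizing its weights gives a solution of risk at most $\rho(L_R)/w(R)$. If $\mathrm{OPT}\le1$, rounding an optimal allocation down gives an admissible $\widehat R$ with
$$w(\widehat R)\ge1-\varepsilon,\qquad\rho(L_{\widehat R})\le1.\tag{14}$$

*Replacing risk by an expectation.* For $\eta\in\mathbb R$ and $s>0$, define the nondecreasing convex function
$$\varphi(x)=\eta+\kappa s\Big(1-\frac1p\Big)+\frac{\kappa}{p\,s^{p-1}}\big[(x-\eta)^+\big]^p.$$
Young's inequality gives $\rho(X)\le\mathsf E\varphi(X)$ for every choice of $\eta$ and $s$.

Suppose (14) holds, and let $W=(1+\varepsilon)^2Z_dL_{\widehat R}+\varepsilon$, with $Z_d$ independent of the scenario. By Proposition 4, $\rho(W)\le(1+\varepsilon)^2\Gamma_d+\varepsilon$. Let $\eta^*$ be a minimizer for $W$ in (11). Round $\eta^*$ up to a multiple $\eta$ of $\varepsilon$, and round $\|(W-\eta^*)^+\|_p$ up to a positive multiple $s$ of $\varepsilon$. Then
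$$\mathsf E\varphi(W)\le\eta+\kappa s\le(1+\varepsilon)^2\Gamma_d+(2+\kappa)\varepsilon.\tag{15}$$
By (11) and (12), only a constant number of pairs $(\eta,s)$ can arise. The procedure tries them all.

*Obtaining a cost of the form (9).* Put $t_0=0$ and $t_i=\varepsilon(1+\varepsilon)^{i-1}$ for $1\le i\le\ell$, where $t_\ell$ is the first of these numbers to exceed every possible $L_R(\omega)$. The number $\ell$ is polynomial in the input length. Interpolate $\varphi$ linearly at these points and extend the last piece. This gives
$$\bar\varphi(x)=\varphi(0)+a_0x+\sum_{i=1}^{\ell-1}a_i(x-t_i)^+,\qquad a_i\ge0.$$
We have $\varphi\le\bar\varphi$ on $[0,t_\ell]$, and $\bar\varphi(x)\le\varphi((1+\varepsilon)x+\varepsilon)$ for all $x\ge0$.

For each $\omega$ and $i\ge1$, multiply every leaf loss in scenario $\omega$ by $1+\varepsilon$ and round it down to a multiple of $\varepsilon t_i/n'$. The resulting vector $g_{\omega i}$ satisfies
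$$(1+\varepsilon)L_R(\omega)-\varepsilon t_i\le g_{\omega i}(R)\le(1+\varepsilon)L_R(\omega).\tag{16}$$
Define
$$C(R)=\varphi(0)+a_0\,\mathsf EL_R-\gamma'w(R)+\sum_{\omega}\sum_{i=1}^{\ell-1}\pi_\omega a_i\big(g_{\omega i}(R)-t_i\big)^+.$$
After each term is rescaled, this has the form (9), with all thresholds equal to $n'/\varepsilon$.

The first inequality in (16) implies $(g_{\omega i}(R)-t_i)^+\ge(L_R(\omega)-t_i)^+$. Thus, for every pair $(\eta,s)$,
$$C(R)\ge\mathsf E\varphi(L_R)-\gamma'w(R)\ge\rho(L_R)-\gamma'w(R).\tag{17}$$
If $\mathrm{OPT}\le1$, the second inequality in (16), together with (13)–(15), shows that for the correct pair
$$C^Z(\widehat R)\le\mathsf E\bar\varphi\big((1+\varepsilon)Z_dL_{\widehat R}\big)-\gamma'(1-\varepsilon)\le\mathsf E\varphi(W)-\gamma'(1-\varepsilon)\le-4\varepsilon.$$

*Rounding.* If $p$ is not an integer, replace the coefficients by rationals of polynomial length, keeping $a_i\ge0$ and changing $C$ and $C^Z$ by at most $\varepsilon$ on every subtree. Apply Theorem 3, and accept its output if the computed cost is at most $-2\varepsilon$. This happens for some pair $(\eta,s)$ whenever $\mathrm{OPT}\le1$.

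Any accepted $R$ has true cost $C(R)\le-\varepsilon$. By (17), $0\le\rho(L_R)<\gamma'w(R)$. Hence $w(R)>0$, and the normalized solution has risk less than $\gamma'$. $\square$

For $G\in\mathcal G_{k,d}$, apply Theorem 4 to the associated cograph and extend the returned clique to a maximal one. The result is a $k$-club of no greater risk. Corollary 1 and Proposition 4 supply the matching lower bound, which gives the main result.

**Corollary 3** *Fix $k,d\ge1$ and rational $\alpha\in(0,1)$, $p\ge1$. Consider the RA-$k$ problem on $\mathcal G_{k,d}$ with risk measure $\mathrm{HMCR}_{\alpha,p}$ and nonnegative losses on explicitly listed scenarios. Every constant ratio above*
$$\Gamma_d=\max\{\mathrm{HMCR}_{\alpha,p}(Z_d),\ \|Z_d\|_p\}$$
*is achievable in deterministic polynomial time. No constant ratio below $\Gamma_d$ is achievable in polynomial time unless $\mathcal P=\mathcal{NP}$. The same threshold holds for matroid trees of depth $d$.*

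In particular, $\Gamma_1$ is the threshold for a minimum-risk portfolio whose support must be independent in a given matroid. For the parameters $\alpha=0.9$ and $p=1,2,3$ used in the experiments of [18], its values are approximately $3.04$, $4.71$ and $6.05$.

The dependence on depth separates CVaR from the higher moments. For $p=1$, we have $\rho(I_q)=\min\{1,\kappa q\}$. Inequality (7) and $q_d\le2/(d+2)$ then give
$$\Gamma_d=\frac1{1-\alpha}\qquad\text{whenever }d\ge\frac{2\alpha}{1-\alpha}.$$
Thus, at $\alpha=0.9$, the factor $10$ guaranteed by the risk-neutral vertex is already optimal at depth $18$.

For $p>1$, Hölder's inequality gives $1=\mathsf EZ_d\le\|Z_d\|_p\,q_d^{1-1/p}$. Hence
$$\Gamma_d\ge(1+d/2)^{1-1/p},$$
and no constant ratio is achievable over all depths unless $\mathcal P=\mathcal{NP}$.

## 5 Conclusions

The risk-averse $k$-club problem can be hard to approximate on graphs where the maximum weight $k$-club problem is solved greedily. For HMCR measures with fixed rational parameters and nonnegative losses, we determined its approximation threshold on each class $\mathcal G_{k,d}$. The reduction and the rounding algorithm are governed by the same critical branching process.

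The lower bound $\gamma_d(\rho)$ holds for all law-invariant coherent risk measures, while the matching algorithm at fixed depth has been proved only for the HMCR family. Whether $\gamma_d(\rho)$ is the threshold for every efficiently computable law-invariant coherent risk measure remains open.
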